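# The rank of circulant tensors and the cost of circulant factors in the Candecomp/PARAFAC decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor that is invariant under a simultaneous cyclic shift of its indices is usually modeled by a Candecomp/PARAFAC decomposition (CPD) with circulant or block-circulant factors. We determine, up to a term in the exponent that vanishes as the order grows, how many rank-one terms this constraint wastes. For a generic complex circulant tensor of order $P\ge3$ and dimension $M$, every CPD that respects the shift has at least $M^{P-1}/P$ terms. We prove that every such tensor nevertheless has rank at most $30P^2(\ln M)M^{P-2+\theta_P}$, where $\theta_P=O((\ln P/P)^{2/3})$, and that a generic one has border rank at least $M^{P-2+1/(P-1)}/(4e(P+1)^2)$. Imposing the symmetry can never cost more than a factor $M$, and for generic tensors of high order it costs almost exactly that. For $P=3$, the generic rank lies between $\Omega(M^{3/2})$ and $O(M^{1.85})$. The exact exponent for fixed $P$ remains open. As applications, we bound the rank of tight tensors, and we show that a generic homogeneous Volterra filter of fixed degree at least two can be realized, by block processing, with polynomially fewer nonlinear evaluations per sample than any parallel Wiener-Hammerstein model requires.

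**Key words.** Candecomp/PARAFAC decomposition, circulant tensors, tensor rank, border rank, tight tensors, Volterra filters

**AMS subject classifications.** 15A69, 14N07, 68Q17

## 1. Introduction

The Candecomp/PARAFAC decomposition (CPD) expresses a tensor as a sum of rank-one terms, and the smallest possible number of terms is the rank. In signal processing, tensors often come from time-invariant systems or stationary signals, and it is standard practice to pass this invariance on to the factors. Goulart and Favier [8] studied the circulant-constrained CPD (CCPD), in which every factor is a circulant matrix, and reduced its computation to monomial equations in the Fourier domain. Block-circulant factors arise in the same way in parallel Wiener-Hammerstein identification [7] and in heterogeneous multireference alignment [4].

A CCPD with square factors is a circulant tensor, and every circulant tensor is a sum of such CCPDs. This raises a basic question about the whole approach: *is anything lost by requiring the factors to be circulant?* For matrices nothing is lost, since a circulant matrix has a minimal decomposition into circulant rank-one matrices. The rank-one terms of a single CCPD are also minimal in number under Kruskal's condition, which is the setting of [8]. For generic Hankel tensors of order three or of even order, the structured and unstructured ranks agree as well [14].

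For circulant tensors of order $P$ and dimension $M$, counting parameters does not answer the question. It shows that a generic one needs $M^{P-1}/P$ structured terms, but only $M^{P-2}/P$ unstructured ones. The gap is a factor $M$, which is also the cost of averaging an arbitrary CPD over all shifts.

In this paper, we show that almost all of this gap is real when $P$ is large. For fixed $P$, the rank of a generic circulant tensor lies, up to constant and logarithmic factors, between

$$M^{P-2+\frac1{P-1}}\qquad\text{and}\qquad M^{P-2+\theta_P},\qquad \theta_P=O\big((\ln P/P)^{2/3}\big).$$

The upper bound comes from a non-iterative construction that deliberately breaks the symmetry. The lower bound holds for all CPDs and for their limits. A power of $M$ is lost at every order $P\ge3$, and for $P=3$ we obtain the bounds $\Omega(M^{3/2})$ and $O(M^{1.85})$.

Section 2 gives the definitions and two standard tools. The main results are stated and proved in §3, which ends with a comparison with earlier work. An explicit example is given in §4, and applications in §5. Open questions are collected in §6.

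*Notational conventions:* All tensors are complex. Vectors are written in boldface, tensors in calligraphic letters, and $\circ$ is the outer product. Indices belong to $\mathbb Z_M=\{0,\dots,M-1\}$, with $M\ge2$, and $\mathbf e_m$ is the $m$th canonical vector of $\mathbb C^M$, its subscript being read modulo $M$. The cyclic shift is $\boldsymbol\Pi\mathbf e_m=\mathbf e_{m+1}$. The norm $\|\cdot\|$ is Euclidean. A property holds for a *generic* element of a vector space if it holds outside a proper algebraic subset.

## 2. Review of circulant tensors and their decompositions

### 2.1. Basic definitions

A CPD of a tensor $\mathcal T\in(\mathbb C^M)^{\otimes P}$ with $r$ terms is an expression

$$\mathcal T=\sum_{i=1}^r\mathbf a_i^{(1)}\circ\cdots\circ\mathbf a_i^{(P)}.\tag{2.1}$$

The least such $r$ is $\operatorname{rank}\mathcal T$. The *border rank* is the least $r$ such that $\mathcal T$ is a limit of tensors of rank at most $r$. The tensors of border rank at most $r$ form an irreducible algebraic variety.

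**Definition 2.1.** The *shift* of a tensor is obtained by applying $\boldsymbol\Pi$ in every mode. A tensor is *circulant* if it equals its shift. A CPD with nonzero terms is *shift-invariant* if the shift maps the multiset of its terms to itself. For circulant $\mathcal T$, the least number of terms in a shift-invariant CPD is denoted by $\operatorname{rank}_{\rm sh}\mathcal T$.

A CCPD with square factors is a sum $\sum_{m\in\mathbb Z_M}\boldsymbol\Pi^m\mathbf c^{(1)}\circ\cdots\circ\boldsymbol\Pi^m\mathbf c^{(P)}$. Thus every CPD whose factors consist of square circulant blocks is shift-invariant.

Let $\mathcal Y$ be the multidimensional discrete Fourier transform (MDFT) of $\mathcal T$. The shift multiplies the entry $y_{m_1,\dots,m_P}$ by $\exp(-2\pi\mathrm i(m_1+\dots+m_P)/M)$. Hence $\mathcal T$ is circulant if and only if

$$y_{m_1,\dots,m_P}=0\quad\text{unless}\quad m_1+\dots+m_P\equiv0\pmod M;\tag{2.2}$$

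compare [8, Proposition 3.6]. We call such a $\mathcal Y$ a *zero-sum tensor*. These tensors form a space $Z$ of dimension $M^{P-1}$. The MDFT is a change of basis in each mode, so it preserves rank and border rank.

We write $R(M,P)$ for the largest rank and $\underline R(M,P)$ for the largest border rank of a circulant tensor, or equivalently of an element of $Z$. A generic circulant tensor has border rank $\underline R(M,P)$.

### 2.2. Shift-invariant decompositions

**Proposition 2.2.**

(i) *Every circulant tensor satisfies $\operatorname{rank}_{\rm sh}\mathcal T\le\min\{M^{P-1},\,M\operatorname{rank}\mathcal T\}$.*

(ii) *If $V$ is a linear space of circulant tensors, a generic $\mathcal T\in V$ satisfies $\operatorname{rank}_{\rm sh}\mathcal T\ge(\dim V)/P$.*

*Proof.* For (i), the decomposition of $\mathcal T$ into its $M^{P-1}$ mode-1 fibers is shift-invariant. So is the average of the $M$ shifts of any CPD of $\mathcal T$.

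For (ii), split a shift-invariant CPD with $r$ terms into orbits. An orbit has a length $l$ dividing $M$, and is generated by a rank-one tensor fixed by the $l$th power of the shift. Each of its $P$ vectors is then an eigenvector of $\boldsymbol\Pi^l$, whose eigenspaces have dimension $l$. Once the orbit lengths and the eigenvalues are fixed, the tensor lies in the image of a polynomial map defined on a space of dimension $Pr$. There are finitely many such maps with $Pr<\dim V$, and the closure of each image meets $V$ in a proper algebraic subset. ∎

### 2.3. Two tools

The first tool is Newton interpolation.

**Lemma 2.3.** *For each $t=1,\dots,n$, let $z_{t,0},z_{t,1},\dots$ be an enumeration of $\mathbb Z$. Define the* height *of the point $(z_{1,\beta_1},\dots,z_{n,\beta_n})$ to be $\beta_1+\dots+\beta_n$. Every function on a set of points of height at most $d$ is the restriction of a polynomial of total degree at most $d$.*

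*Proof.* The polynomial $\prod_t\prod_{j<\alpha_t}(z_t-z_{t,j})$ has degree $\sum_t\alpha_t$. It is nonzero at the point indexed by $\beta$ exactly when $\beta\ge\alpha$ coordinatewise. The evaluation matrix, with both $\alpha$ and $\beta$ of sum at most $d$, is therefore triangular with nonzero diagonal. ∎

For the second tool, identify tensors with multilinear forms in the $PM$ variables $\xi_{p,m}$. The image of the differential of the map (2.1) is

$$W=\operatorname{span}\Big\{\xi_{p,m}\,g_{i,p}\Big\}_{i,p,m},\qquad g_{i,p}=\prod_{q\ne p}\Big(\sum_m a^{(q)}_{i,m}\xi_{q,m}\Big).\tag{2.3}$$

**Lemma 2.4.** *If every element of $Z$ has border rank at most $r$, then $Z$ is contained in a limit, in a Grassmannian, of spaces of the form (2.3) with $r$ terms.*

*Proof.* Let $X$ be the variety of tensors of border rank at most $r$. It contains $Z$ properly, since it contains all rank-one tensors. We use two classical facts.

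* By generic smoothness (Terracini's lemma), the smooth points of $X$ whose tangent space has the form (2.3) are dense in $X$ for the Euclidean topology.
* Whitney's condition (a) holds generically [18, §19]. That is, if $Y$ is a proper irreducible subvariety of an irreducible complex variety $X$, there is a smooth point $y\in Y$ with the following property: whenever smooth points $x_j$ of $X$ tend to $y$ and their tangent spaces converge, the limit contains $T_yY$.

Take $Y=Z$, so that $T_yY=Z$. Choose $x_j\to y$ in the dense set above, and pass to a subsequence along which the tangent spaces converge. ∎

## 3. The rank of circulant tensors

Our main result is uniform in the dimension and in the order. Put

$$\theta_P=3\left(\frac{1+\ln(P-1)}{P-1}\right)^{2/3}.$$

**Theorem 3.1.** *For all $M\ge2$ and $P\ge3$,*

$$\frac{M^{P-2+\frac1{P-1}}}{4e(P+1)^2}\ \le\ \underline R(M,P)\ \le\ R(M,P)\ \le\ 30P^2(\ln M)\,M^{P-2+\theta_P}.$$

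The upper bound is useful only when $\theta_P<1$. Small orders are covered by a second construction.

**Theorem 3.2.** *Let $\sigma=(87\log_23+5\log_25+14\log_27-184)/32=0.1501\ldots$. There is an absolute constant $C$ such that, for all $M\ge2$ and $P\ge3$,*

$$R(M,P)\le C(\ln M)^5M^{P-1-\sigma}.$$

*In particular, $R(M,P)=O(M^{P-1.15})$ and $R(M,3)=O(M^{1.85})$.*

Together with Proposition 2.2, these theorems give the cost of the circulant constraint.

**Corollary 3.3.** *There is an absolute constant $c>0$ such that a generic circulant tensor of order $P\ge3$ satisfies*

$$\max\left\{\frac{M^{1-\theta_P}}{30P^3\ln M},\ \frac{cM^{0.15}}P\right\}\ \le\ \frac{\operatorname{rank}_{\rm sh}\mathcal T}{\operatorname{rank}\mathcal T}\ \le\ 4e(P+1)^2M^{1-\frac1{P-1}}.$$

**Remark 3.4.** If $P-1\ge(\ln M)^{3/2}$, then $M^{\theta_P}\le(eP)^3$ and $\ln M\le P$. In that range, Theorem 3.1 shows that the generic rank equals $M^{P-2}$ up to a factor polynomial in $P$.

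Throughout the rest of this section, $k=P-1$.

### 3.1. Decomposition of a patch

We write the first $k$ indices in binary. For a tuple $U=(\mathbf u_1,\dots,\mathbf u_k)$ of vectors in $\{0,1\}^n$, let

$$\mathbf s(U)=\mathbf u_1+\dots+\mathbf u_k\in\mathbb Z^n,$$

and let $\operatorname{pr}_qU$ be the tuple with $\mathbf u_q$ deleted. Let $N(n,\delta)$ be the number of vectors in $\{0,1\}^n$ with at most $\delta$ ones.

**Lemma 3.5.** *Let $S$ be a set of such tuples. Suppose that every function on $\mathbf s(S)$ is the restriction of a polynomial of total degree at most $d$. Then, for arbitrary maps $\mathbf f_1,\dots,\mathbf f_P:\mathbb Z^n\to\mathbb C^M$ and arbitrary weights $v(U)\in\mathbb C$, the tensor*

$$\sum_{U\in S}v(U)\ \mathbf f_1(\mathbf u_1)\circ\cdots\circ\mathbf f_k(\mathbf u_k)\circ\mathbf f_P(\mathbf s(U))\tag{3.1}$$

*has rank at most $N(n,d/k)\sum_{q=1}^k|\operatorname{pr}_qS|$.*

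*Proof.* Let $\mathbf G$ be a vector of polynomials of degree at most $d$ that agrees with $\mathbf f_P$ on $\mathbf s(S)$. Expand $\mathbf G(\mathbf u_1+\dots+\mathbf u_k)$ into monomials. Each monomial has degree at most $d/k$ in at least one of the blocks $\mathbf u_q$, and we assign it to the first such $q$. Since the variables take the values $0$ and $1$, every positive exponent can be replaced by $1$. Collecting terms gives, for $U\in S$,

$$\mathbf f_P(\mathbf s(U))=\sum_{q=1}^k\ \sum_{\alpha\in\{0,1\}^n,\ |\alpha|\le d/k}\mathbf u_q^\alpha\ \mathbf g_{q,\alpha}(\operatorname{pr}_qU),\tag{3.2}$$

where $\mathbf u_q^\alpha$ is a scalar monomial and the vectors $\mathbf g_{q,\alpha}$ do not depend on $\mathbf u_q$.

Substitute (3.2) into (3.1). Fix $q$, $\alpha$ and $U'=(\mathbf u_p)_{p\ne q}\in\operatorname{pr}_qS$. The corresponding terms differ only in mode $q$, so they add up to a single outer product. Its vectors are $\mathbf f_p(\mathbf u_p)$ in the modes $p\le k$ with $p\ne q$, $\mathbf g_{q,\alpha}(U')$ in mode $P$, and

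$$\sum_{U\in S:\ \operatorname{pr}_qU=U'}v(U)\,\mathbf u_q^\alpha\,\mathbf f_q(\mathbf u_q)\tag{3.3}$$

in mode $q$. Counting the triples $(q,\alpha,U')$ proves the bound. ∎

We call $S$ a *patch*. Let $\varphi(\mathbf z)=\sum_{t=1}^n2^{t-1}z_t$. This map is additive, so the last index of a zero-sum tuple is a function of $\mathbf s(U)$. It remains to cover the zero-sum tuples by patches that have both small interpolation degree and small projections.

### 3.2. Proof of the upper bound in Theorem 3.1

Let $n=\lceil\log_2M\rceil$. Let $\mathcal U$ be the set of the $M^k$ tuples $U$ whose members are binary expansions of elements of $\{0,\dots,M-1\}$. Every zero-sum tensor has the form

$$\mathcal Y=\sum_{U\in\mathcal U}v(U)\ \mathbf e_{\varphi(\mathbf u_1)}\circ\cdots\circ\mathbf e_{\varphi(\mathbf u_k)}\circ\mathbf e_{-\varphi(\mathbf s(U))}.$$

Set

$$\ell=1+\ln k,\qquad\varepsilon=(\ell/k)^{2/3},\qquad\eta=\varepsilon/\ell,\qquad\rho=\tfrac12k\eta\sqrt n,\qquad\lambda=\rho\sqrt{\tfrac12\ln(2k)}.$$

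Since $1\le\ell\le k$, we have $\varepsilon\le1$ and $1/k\le\eta\le1$. Also $(k\eta)^{-2}=\varepsilon$.

Let $\mathbf h=(\frac12,\dots,\frac12)\in\mathbb R^n$, so that $\|\mathbf u-\mathbf h\|^2=n/4$ for every binary $\mathbf u$. We say that a point $\mathbf c\in\mathbb R^n$ *serves* $U$ if

$$\|\mathbf c-\mathbf s(U)\|\le\rho\qquad\text{and}\qquad\langle\mathbf c-\mathbf s(U),\,\mathbf u_q-\mathbf h\rangle\le\lambda\quad\text{for }q=1,\dots,k.\tag{3.4}$$

Let $\mathrm{vol}(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb R^n$.

*Step 1: the points serving a given $U$ have volume at least $\mathrm{vol}(\rho)/2$.* For $0\le\tau<1$, the cap $\{\|\mathbf z\|\le1,\ z_1>\tau\}$ lies in the ball of radius $\sqrt{1-\tau^2}$ centered at $(\tau,0,\dots,0)$. Its relative volume is therefore at most $e^{-n\tau^2/2}$. For $\tau\ge1$ it is empty. Take $\tau=2\lambda/(\rho\sqrt n)$. Each of the $k$ linear conditions in (3.4) then removes a fraction at most $e^{-2\lambda^2/\rho^2}=1/(2k)$ of the ball.

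*Step 2: the tuples served by a given $\mathbf c$ have small interpolation degree.* In coordinate $t$, enumerate the integers by increasing distance from $c_t$. An interval of length $2\delta$ contains at most $2\delta+1$ integers, so the position of $z_t$ is at most $2|z_t-c_t|$. If $\mathbf c$ serves $U$, the height of $\mathbf s(U)$ is thus at most

$$2\|\mathbf s(U)-\mathbf c\|_1\le2\sqrt n\,\rho=k\eta n.$$

By Lemma 2.3, Lemma 3.5 applies with $d/k=\eta n$. Moreover,

$$N(n,\eta n)\le\eta^{-\eta n}(1+\eta)^n\le(e/\eta)^{\eta n}\le e^{\ell\eta n}=e^{\varepsilon n}.\tag{3.5}$$

*Step 3: deleting one index enlarges the ball only slightly.* If $\mathbf c$ serves $U$, then for every $q$,

$$\Big\|\mathbf c-\mathbf h-\sum_{p\ne q}\mathbf u_p\Big\|^2=\big\|(\mathbf c-\mathbf s(U))+(\mathbf u_q-\mathbf h)\big\|^2\le\rho^2+2\lambda+\frac n4=:\rho_1^2.\tag{3.6}$$

The arithmetic-geometric mean inequality gives $n\lambda/\rho^2\le n^2/(8\rho^2)+\ln(2k)$. Therefore

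$$\frac{\mathrm{vol}(\rho_1)}{\mathrm{vol}(\rho)}\le\exp\Big(\frac{n\lambda}{\rho^2}+\frac{n^2}{8\rho^2}\Big)\le2k\exp\Big(\frac{n^2}{4\rho^2}\Big)=2k\,e^{\varepsilon n}.\tag{3.7}$$

*Step 4: choice of the centers.* Draw centers from a Poisson process on $\mathbb R^n$ of intensity $2\ln M/\mathrm{vol}(\rho)$. Assign each $U\in\mathcal U$ that is served by some center to one such center. Let $S_{\mathbf c}$ be the set of tuples assigned to $\mathbf c$.

By Step 1, a tuple is left unassigned with probability at most $1/M$. The expected number of unassigned tuples is at most $M^{k-1}$.

Now fix $q$ and $(\mathbf u_p)_{p\ne q}$. There are $kM^{k-1}$ choices. By (3.6), every center $\mathbf c$ for which $(\mathbf u_p)_{p\ne q}\in\operatorname{pr}_qS_{\mathbf c}$ lies in one fixed ball of radius $\rho_1$. By (3.7), the expected number of these centers is at most $4k(\ln M)e^{\varepsilon n}$. Hence

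$$\mathbb E\sum_{\mathbf c}\sum_{q}|\operatorname{pr}_qS_{\mathbf c}|\le4k^2(\ln M)\,e^{\varepsilon n}M^{k-1}.$$

Use one rank-one term for each unassigned tuple, and apply Lemma 3.5 to each nonempty $S_{\mathbf c}$. By (3.5), for some choice of the centers the total number of terms is at most

$$M^{k-1}\big(1+4k^2(\ln M)\,e^{2\varepsilon n}\big).$$

Finally, $n\le1+\log_2M$ and $2/\ln2<3$ give $e^{2\varepsilon n}\le e^2M^{3\varepsilon}$. Since $3\varepsilon=\theta_P$ and $4e^2<30$, the bound follows. ∎

### 3.3. Proof of Theorem 3.2

Fixing the last $P-3$ indices of a zero-sum tensor leaves a third-order zero-sum tensor, up to a cyclic relabeling of one mode. Thus $R(M,P)\le M^{P-3}R(M,3)$, and we may take $P=3$ and $k=2$. By enlarging $C$, we may also assume $M\ge2^{32}$.

Let $n=32j$, where $j$ is the largest integer with $2^{32j}\le M$. Let $S$ consist of all pairs $(\mathbf u_1,\mathbf u_2)$ in which the pairs of digits occur with the following frequencies.

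| pair of digits | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| number of coordinates | $12j$ | $12j$ | $6j$ | $2j$ |

In each coordinate, start the enumeration of $\mathbb Z$ with $1,2,0$. Every point of $\mathbf s(S)$ then has height $6j+2\cdot2j=10j$. So Lemma 3.5 applies with $d/k=5j$.

Both $\mathbf u_1$ and $\mathbf u_2$ have $18j$ ones. The standard entropy estimates for binomial and multinomial coefficients give

$$|S|\ge\frac1{(n+1)^4}\Big(\frac{32^{32}}{12^{24}\,6^6\,2^2}\Big)^j,\qquad|\operatorname{pr}_qS|\le\Big(\frac{32^{32}}{14^{14}\,18^{18}}\Big)^j,\qquad N(n,5j)\le\Big(\frac{32^{32}}{5^5\,27^{27}}\Big)^j.$$

Consequently,

$$\frac{N(n,5j)\,|\operatorname{pr}_qS|}{|S|}\le(n+1)^4\Big(\frac{2^{184}}{3^{87}\,5^5\,7^{14}}\Big)^j=(n+1)^4\,2^{-\sigma n}.\tag{3.8}$$

For $(b_1,b_2)\in\mathbb Z_M^2$, map $S$ into $\mathbb Z_M^2$ by

$$(\mathbf u_1,\mathbf u_2)\mapsto\big(\varphi(\mathbf u_1)+b_1,\ \varphi(\mathbf u_2)+b_2\big).$$

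This map is injective because $2^n\le M$. For a uniformly random translation, its image contains a given pair with probability $|S|/M^2$. By a union bound, some $\lceil3M^2(\ln M)/|S|\rceil$ translates cover $\mathbb Z_M^2$.

Assign each zero-sum triple to one translate that contains its first two indices. The part of $\mathcal Y$ assigned to $(b_1,b_2)$ has the form (3.1), with

$$\mathbf f_p(\mathbf z)=\mathbf e_{\varphi(\mathbf z)+b_p}\quad(p=1,2),\qquad\mathbf f_3(\mathbf z)=\mathbf e_{-\varphi(\mathbf z)-b_1-b_2}.$$

Lemma 3.5 and (3.8) now give

$$\operatorname{rank}\mathcal Y=O\big(M^2(\ln M)(n+1)^42^{-\sigma n}\big).$$

Since $2^{-32}M<2^n\le M$, the theorem follows. ∎

### 3.4. Proof of the lower bound in Theorem 3.1

For a space $W$ of polynomials, let $W^t$ be the span of all products of $t$ elements of $W$. The space $Z$ is spanned by the monomials $\xi_{1,m_1}\cdots\xi_{P,m_P}$ with $\sum_pm_p\equiv0$. We show that its powers are too large to fit inside those of a space (2.3).

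**Lemma 3.6.** *If $t\ge1$ and $t^{P-1}\le M$, then $\dim Z^t\ge M^{(P-1)t}/(2^t\,t!)$.*

*Proof.* Let $\Omega$ be the set of $t\times P$ arrays $(m_{i,p})$ over $\mathbb Z_M$ whose rows sum to zero, so that $|\Omega|=M^{(P-1)t}$. Each array gives a monomial $\prod_{i,p}\xi_{p,m_{i,p}}\in Z^t$. Let $E$ be the number of ordered pairs of arrays that give the same monomial. By the Cauchy–Schwarz inequality,

$$\dim Z^t\ge|\Omega|^2/E.$$

Two arrays $m,m'$ give the same monomial exactly when $m'_{i,p}=m_{\pi_p(i),p}$ for some permutations $\pi=(\pi_1,\dots,\pi_P)$ of $\{1,\dots,t\}$. For fixed $\pi$, form the bipartite multigraph whose $2t$ vertices are the rows of $m$ and of $m'$, and whose $Pt$ edges join row $i$ of $m'$ to row $\pi_p(i)$ of $m$. A pair $(m,m')$ is then a labeling of the edges by $\mathbb Z_M$ with sum zero at every vertex.

Suppose that this graph has $\gamma(\pi)$ components. A spanning forest has $2t-\gamma(\pi)$ edges. Removing leaves one at a time shows that their labels are determined by those of the other edges. Hence

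$$E\le M^{(P-2)t}\sum_\pi M^{\gamma(\pi)}.$$

The number $M^{\gamma(\pi)}$ counts the colorings of the vertices with $M$ colors in which adjacent vertices have the same color. To count pairs consisting of $\pi$ and such a coloring, first choose the coloring $f$ of the rows of $m$, with color classes of sizes $n_1,\dots,n_M$. Then choose $\pi_1$, which determines the colors of the rows of $m'$. Each other permutation can be chosen in $\prod_an_a!$ ways. Thus

$$\sum_\pi M^{\gamma(\pi)}=t!\sum_f\prod_{a=1}^M(n_a!)^{P-1}.$$

Build $f$ one row at a time. Using a color that has already been used $\nu_a$ times multiplies the weight by $(\nu_a+1)^{P-1}$. Since $\sum_a\nu_a\le t-1$, convexity gives

$$\sum_a(\nu_a+1)^{P-1}\le M-1+t^{P-1}\le2M.$$

The sum over $f$ is therefore at most $(2M)^t$. So $E\le2^t\,t!\,M^{(P-1)t}$, and the lemma follows. ∎

Let $r=\underline R(M,P)$ and $t=\lfloor M^{1/(P-1)}\rfloor$. The identity tensor is circulant and has an unfolding of rank $M$, so $t\le M\le r$.

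If $W$ has the form (2.3), then $W^t$ is spanned by products of $t$ of the $Pr$ polynomials $g_{i,p}$ with $t$ of the $PM$ variables. Hence

$$\dim W^t\le\binom{Pr+t-1}t\binom{PM+t-1}t\le\frac{\big((P+1)^2rM\big)^t}{(t!)^2}.\tag{3.9}$$

The dimension of $W^t$ is the rank of the multiplication map on $W^{\otimes t}$. It is therefore lower semicontinuous on the Grassmannian, and (3.9) also holds for limits of such spaces. By Lemma 2.4, it holds for $Z$.

Combine this with Lemma 3.6, take $t$th roots, and use $(t!)^{1/t}\ge t/e$. We obtain

$$\frac{M^{P-1}}2\le\frac{e\,(P+1)^2\,rM}t.$$

Since $t\ge\frac12M^{1/(P-1)}$, this is the claimed bound. ∎

### 3.5. The decomposition method

Table 1 summarizes the construction. Steps 1 and 2 depend only on $M$ and $P$. After them, each rank-one term has $P-1$ fixed vectors, and its remaining vector is a linear function of the data. No optimization or genericity assumption is involved.

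**Table 1.** *Decomposition of a circulant tensor $\mathcal T$.*

| Step | Operation |
|---|---|
| 1 | Partition the zero-sum tuples into patches as in §3.2 or §3.3, possibly leaving some unassigned. |
| 2 | On each patch, interpolate $\mathbf f_P$ and form the vectors $\mathbf g_{q,\alpha}$ of (3.2). |
| 3 | Compute the MDFT $\mathcal Y$ of $\mathcal T$. |
| 4 | Form the vectors (3.3), and keep one term for each unassigned tuple. |
| 5 | Apply the inverse DFT to all vectors. |

### 3.6. Comparison with existing results

Identity (3.2) can be read as a simultaneous-messages protocol. Each of $k$ players knows a vector $\mathbf x$ and all but one of the indices $m_1,\dots,m_k$, and a referee who knows the indices must recover $x_{m_1+\dots+m_k}$.

Pudlák, Rödl and Sgall [15] found a sublinear protocol for cyclic shifts and deduced an $o(M^2)$ bound on the contact rank of polynomial multiplication, a variant of tensor rank. This is the closest precedent that we know for our upper bounds. Ambainis [1] improved the saving for two players to about $2^{\sqrt{\log_2M}}$; see also [10].

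The device of assigning each monomial to a block in which it has low degree is due to Babai, Gál, Kimmel and Lokam [3], who also combined it with coverings. The same device underlies the Croot–Lev–Pach lemma [6]. In [3] it yields power savings for the group $\mathbb Z_2^n$ with coefficients in $\mathbb F_2$, where addition in the group is linear over the field.

For a cyclic group and complex coefficients, $\mathbf s(U)$ ranges over $\{0,\dots,k\}^n$, and a single interpolating polynomial has degree too large to be useful. Section 3.2 overcomes this by interpolating separately on randomly placed Euclidean balls, whose volume changes only to second order when one index is deleted. Random balls have been used for rounding and hashing in [2, 9], and we borrow that idea.

The exponent $1/(P-1)$ also occurs in the lower bound for simultaneous messages [3]. That bound restricts only decompositions obtained from protocols, whereas §3.4 covers all CPDs and their limits. Measuring the span of $t$-fold products follows Shoup and Smolensky [17] and Raz [16]; here it is applied to tangent spaces.

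## 4. Illustrative example

The loss caused by circulant factors can be seen in a family that needs no interpolation.

**Example 4.1.** Let $M=2^n$. Write $t\in a$ if the binary expansion of $a\in\{0,\dots,M-1\}$ contains $2^t$, where $0\le t<n$. Consider the zero-sum tensors

$$\mathcal Y=\sum_b\sum_{t\notin b}v_{b,t}\ \mathbf e_{b+2^t}\circ\mathbf e_{-b}\circ\mathbf e_{-2^t}.$$

They form a space of dimension $nM/2$. Put $\mathbf g_a=\sum_{t\in a}\mathbf e_{-2^t}$. For $t\notin b$ we have $\mathbf e_{-2^t}=\mathbf g_{b+2^t}-\mathbf g_b$, which is an identity of the type (3.2). Substitution gives

$$\mathcal Y=\sum_a\mathbf e_a\circ\Big(\sum_{t\in a}v_{a-2^t,t}\,\mathbf e_{2^t-a}\Big)\circ\mathbf g_a\ -\ \sum_b\Big(\sum_{t\notin b}v_{b,t}\,\mathbf e_{b+2^t}\Big)\circ\mathbf e_{-b}\circ\mathbf g_b.$$

The corresponding circulant tensors thus have rank at most $2M$. By Proposition 2.2, a generic one needs at least $nM/6$ shift-invariant terms. For $n\ge13$, none of its minimal CPDs is shift-invariant.

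## 5. Applications

### 5.1. Homogeneous Wiener-Hammerstein systems

Consider a homogeneous Volterra filter of degree $D\ge2$ and memory $L\ge2$, with a symmetric complex kernel $\kappa$:

$$y(i)=\sum_{m_1,\dots,m_D=0}^{L-1}\kappa_{m_1,\dots,m_D}\prod_{p=1}^D x(i-m_p).$$

A *parallel Wiener-Hammerstein realization* with $K$ branches is an identity

$$y=\sum_{j=1}^Kh_j*(w_j*x)^D,$$

valid for all bounded inputs, where the filters $h_j,w_j$ are absolutely summable and of any length. It evaluates $K$ powers per output sample.

A *block realization* with $r$ powers computes each block of $L$ consecutive outputs as $\sum_{j=1}^r\mathbf h_j(\mathbf w_j^T\mathbf x)^D$. Here $\mathbf x\in\mathbb C^{2L-1}$ holds the inputs on which the block depends, and $\mathbf h_j\in\mathbb C^L$. It evaluates $r/L$ powers per output sample. It amounts to letting the linear parts vary periodically in time, with a delay of one block.

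**Corollary 5.1.** *Fix $D\ge2$.*

(i) *For a generic kernel, every parallel Wiener-Hammerstein realization has $K\ge L^{D-1}/(2\,D!)$.*

(ii) *Every kernel has a block realization with*

$$r/L=O\big(\min\{L^{D-1.15},\ L^{D-2+\theta_{D+1}}\ln L\}\big).$$

(iii) *For a generic kernel, every block realization has $r/L\ge L^{D-2}/D!$.*

*Proof.* The kernels form a space of dimension $\binom{L+D-1}D\ge L^D/D!$.

For (i), restrict to $L$-periodic inputs. The output $y(0)$ still determines $\kappa$, while each filter acts only through its $L$-periodization. So $\kappa$ is a polynomial function of $2KL$ parameters.

For (iii), the first output of a block expresses the form with coefficients $\kappa$ as a sum of $r$ powers of linear forms in $L$ variables. This involves $rL$ parameters.

For (ii), let $M=2L$. Define a circulant tensor of order $D+1$ by

$$t_{i-m_1,\dots,i-m_D,\,i}=\kappa_{m_1,\dots,m_D}\qquad(i\in\mathbb Z_M,\ 0\le m_p<L),$$

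with all other entries zero. Place $x(-L+1),\dots,x(L-1)$ in a vector indexed modulo $M$, and contract the first $D$ modes with it. The entries $0,\dots,L-1$ of the result are $y(0),\dots,y(L-1)$.

A CPD of this tensor computes these outputs from at most $R(2L,D+1)$ products of $D$ linear forms. By polarization, each product is a combination of $2^D$ powers. Theorems 3.1 and 3.2 conclude the proof. ∎

Thus block processing saves a power of $L$ at every degree $D\ge2$. As $D$ grows, the exponent of the saving tends to $1$, the largest value that (iii) allows. The corollary counts only nonlinear evaluations, and makes no claim about the number of linear operations.

### 5.2. Tight tensors

A tensor in $(\mathbb C^M)^{\otimes P}$ is *tight* if, in suitable bases, there are injective maps $\tau_p:\mathbb Z_M\to\mathbb Z$ such that $\sum_p\tau_p(m_p)=0$ on its support. These tensors are the subject of Strassen's asymptotic rank conjecture [5].

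**Corollary 5.2.** *The largest rank and the largest border rank of a tight tensor of order $P\ge3$ and dimension $M$ both lie between $\underline R(M,P)/P$ and $P\big(1+(P-1)\log_2M\big)R(4PM,P)$. For $P=3$, they are $\Omega(M^{3/2})$ and $O(M^{1.85})$.*

*Proof.* Splitting a zero-sum tensor according to the integer $(m_1+\dots+m_P)/M$ writes it as a sum of $P$ tight tensors. This gives the lower bound.

For the upper bound, let $Q=4PM$ and choose $\zeta$ uniformly in $[0,1)$. Label the index $m$ of mode $p$ by $\lfloor Q\{\zeta\tau_p(m)\}\rfloor$, where the braces denote the fractional part. Two indices of one mode receive the same label with probability at most $2/Q$.

Call an index *isolated* if no other index of its mode has the same label. Each point of the support has all its indices isolated with probability at least $1-2PM/Q=1/2$. Choose $\zeta$ so that this holds for at least half of the support.

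The labels of a support point add up to $-\delta$ modulo $Q$ for some $\delta\in\{0,\dots,P-1\}$. For each $\delta$, the points with isolated indices therefore form, after relabeling, part of a zero-sum tensor of dimension $Q$. Removing all of them costs at most $P\,R(Q,P)$ terms.

The support has at most $M^{P-1}$ points, so $1+(P-1)\log_2M$ rounds exhaust it. For $P=3$, the logarithms are absorbed because $\sigma>0.15$. ∎

Landsberg and Michałek [11] found explicit tensors of border rank at least $2.02(2M+1)$, for large $M$, in the tight family

$$\sum_{|i|,|j|,|i+j|\le M}p_{ij}\ \mathbf a_i\circ\mathbf b_j\circ\mathbf c_{-i-j}\ \in(\mathbb C^{2M+1})^{\otimes3}.$$

Every third-order zero-sum tensor of dimension $M$ is obtained from a member of this family, by taking $|i|,|j|\le M/2$ and reducing all indices modulo $M$. A generic member therefore has border rank $\Omega(M^{3/2})$, and every member has rank $O(M^{1.85})$. Unlike the explicit and semi-explicit constructions in [11, 12, 13], our lower bound does not single out a particular tensor.

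## 6. Concluding remarks

Circulant factors are natural for circulant data, but they are far from economical. For a generic circulant tensor of any fixed order $P\ge3$, they increase the number of terms by a power of the dimension. The exponent of that power tends to $1$, its largest possible value, as $P$ grows.

Two gaps remain. For third-order tensors, the exponent of the generic rank is known only to lie in $[3/2,\,1.85]$. For high orders, its excess over $P-2$ lies between $1/(P-1)$ and $O((\ln P/P)^{2/3})$. We do not know whether the lower bound is attained.

The results concern exact decompositions and large dimensions. The interpolation in Lemma 3.5 may be poorly conditioned, and its behavior under noise has not been analyzed.
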